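\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,setspace,enumerate,geometry}
\usepackage[sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}
\onehalfspacing

\title{A Direct Proof of the Joint Central Limit Theorem\\ for Monte Carlo Means and Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous error bars for simulation output rest on the joint asymptotic normality of sample means and sample quantiles. Robertson, Flegal, Vats, and Jones derived this for strongly mixing processes from Bahadur representations and mixing central limit theorems. We give a short proof that uses neither and reduces the result directly to Lyapunov's theorem for independent variables. The distribution function of the estimator is rewritten exactly in terms of one sum, which is cut into blocks so short that the triangle inequality bounds their moments well enough. The proof needs weaker smoothness and mixing conditions than the original. One case of the original statement lacks a necessary condition on the function being averaged, and we determine exactly when its conclusion holds.

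\smallskip
\noindent \textbf{Keywords.} Bernstein blocks, central limit theorem, Markov chain Monte Carlo, sample quantiles, strong mixing.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single simulation run is commonly used to estimate several means and several quantiles. To judge all of these estimates at once, one needs the joint distribution of their errors. Theorem~1 of \citet{rfvj} gives a normal limit for this distribution when the run is strongly mixing, and it is the basis of their simultaneous confidence intervals. Their proof combines the central limit theorems (CLTs) of \citet{ibr} with the Bahadur representations of \citet{yos} and \citet{zyh}, so nearly all of the work lies in the cited results.

The shortest earlier route we know replaces those Bahadur representations by the weak one of \citet[Theorem~1]{sw}, who adapt the argument of \citet{gho}; see also \citet{sl} and \citet{dfjn} for CLTs for one quantile. With the classical proof of the mixing CLT \citep[Chapter~18]{il} written out, that route uses inversion of the empirical distribution function, covariance inequalities, a blocking argument, and four further steps:
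\begin{enumerate}[(i)]
\item a fourth moment estimate for sums of bounded mixing variables;
\item truncation, to pass from bounded to unbounded variables;
\item an estimate of the increments of the empirical process near the quantile;
\item Ghosh's lemma, which converts (iii) and tightness into a linear expansion of the sample quantile.
\end{enumerate}

We show that all four steps can be left out. Steps (iii) and (iv) serve to replace a threshold that moves with the sample size by a fixed one. We let it move, which costs only the observation that each autocovariance converges. Steps (i) and (ii) serve to control the tails of the block sums. We take the blocks barely longer than the gaps between them and use the triangle inequality. This crude bound turns out to require exactly the mixing rate that was already needed to sum the covariances.

\begin{example}
Suppose that the summands have three moments and the mixing coefficients are $O(k^{-4})$. In a run of length $n$, use gaps of length $m\approx n^{1/5}$ and blocks of length $b\approx m\log n$. Treating the roughly $n/b$ blocks as independent causes an error of order $(n/b)m^{-4}\approx 1/\log n$. A block sum has $L^3$ norm $O(b)$ whatever the dependence, so the sum in Lyapunov's condition is of order $(n/b)(b/\sqrt n)^3\approx n^{-1/10}\log^2 n$. Both quantities vanish.
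\end{example}

The individual devices are not new. Normal approximation at a moving threshold is the textbook approach for independent and identically distributed (IID) samples \citep[Section~2.3.3]{ser}. \citet{ls} use it for a Berry--Esseen bound under much stronger dependence conditions than ours. Blocking is due to \citet{ber} and, under strong mixing, to \citet{ros}. Shortening the blocks to make Lindeberg's condition automatic is familiar for bounded summands. General CLTs for mixing triangular arrays are given by \citet{rio97} and \citet{fz}. Our contribution is to arrange these devices into one short argument that treats means and quantiles together and quotes no limit theorem for dependent variables.

Section~\ref{sec:joint} states and proves the theorem and applies it to Markov chains. Section~\ref{sec:a} concerns condition~(a) of \citet{rfvj}, which is insufficient as printed; it gives a counterexample and the exact correction. Section~\ref{sec:final} concludes.

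\section{Joint asymptotic distribution}\label{sec:joint}

Let $\{X_j\}$ be strictly stationary with marginal distribution $\pi$ on $\sX$, and let $g:\sX\to\R^{p_1}$ and $h:\sX\to\R^{p_2}$ be measurable, with $p=p_1+p_2\ge1$. Write $F_i$ for the distribution function of $h_i(X_1)$, fix $q_i\in(0,1)$, and put $\xi_i=\inf\{v:F_i(v)\ge q_i\}$. The target and its estimator are
\[
\nu=(\theta_g',\xi_1,\dots,\xi_{p_2})' \qquad\text{and}\qquad
\hat\nu_n=(\bar g_n',\hat\xi_1,\dots,\hat\xi_{p_2})',
\]
where $\theta_g=E_\pi g$, $\bar g_n=n^{-1}\sum_{j=1}^n g(X_j)$, and $\hat\xi_i$ is the $\lceil nq_i\rceil$th smallest of $h_i(X_1),\dots,h_i(X_n)$. Inequalities and indicators involving vectors are read coordinatewise. With $\phi_h=(\xi_1,\dots,\xi_{p_2})'$, define
\[
y(x)=\begin{pmatrix} g(x)\\ I(h(x)>\phi_h)\end{pmatrix},\qquad Y_j=y(X_j),
\]
and
\begin{equation}\label{eq:Sigma}
\Sigma=\Var(Y_1)+\sum_{j=2}^\infty\left[\Cov(Y_1,Y_j)+\Cov(Y_1,Y_j)'\right].
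\end{equation}

Let $\F_k^l=\sigma(X_j:k\le j\le l)$. The strong mixing coefficient $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\F_1^k$, and $B\in\F_{k+m}^\infty$; we set $\alpha(0)=1$. Mixing enters only through two classical inequalities \citep{vr,dav}. If $U$ is $\F_1^k$-measurable, $V$ is $\F_{k+m}^\infty$-measurable, and $r>2$, then
\begin{align}
|E(UV)-EU\,EV|&\le16\,\alpha(m) &&\text{for complex $U,V$ with $|U|,|V|\le1$},\label{eq:cov1}\\
|\Cov(U,V)|&\le\tfrac{4r}{r-2}\,M^2\alpha(m)^{1-2/r} &&\text{for real $U,V$ with $\|U\|_r,\|V\|_r\le M$}.\label{eq:cov2}
\end{align}
For completeness we recall the derivation, in the manner of \citet{rio93}. For real variables, writing $U=\int[I(U>u)-I(0>u)]\,du$ and likewise for $V$ gives Hoeffding's identity
\[
\Cov(U,V)=\iint\Cov\big(I(U>u),I(V>v)\big)\,du\,dv .
\]
The integrand has modulus at most $\min\{\alpha(m),P(|U|\ge|u|),P(|V|\ge|v|)\}$. For variables bounded by one, the integral therefore has modulus at most $4\alpha(m)$, and taking real and imaginary parts gives \eqref{eq:cov1}. In general, Markov's inequality with $\rho=\max\{|u|,|v|\}$ gives the bound $\int_0^\infty8\rho\min\{\alpha(m),(M/\rho)^r\}\,d\rho$, which equals the right side of \eqref{eq:cov2}.

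\begin{theorem}\label{thm:main}
Suppose each $F_i$ is differentiable at $\xi_i$ with derivative $f_i\in(0,\infty)$, and let $\Lambda$ be the $p\times p$ matrix $\operatorname{diag}(1,\dots,1,f_1,\dots,f_{p_2})$. Suppose also that, for some $r>2$,
\[
E_\pi\|g\|^r<\infty\qquad\text{and}\qquad \alpha(n)=O(n^{-\kappa})\ \text{ with }\ \kappa>\frac{r}{r-2}.
\]
Then the series \eqref{eq:Sigma} converges absolutely and, as $n\to\infty$,
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\nu_n-\nu)\dto N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).
\end{equation}
\end{theorem}

\begin{proof}
Since $\sum_k\alpha(k)^{1-2/r}<\infty$, absolute convergence follows from \eqref{eq:cov2}.

\smallskip
\noindent\emph{Step 1: Inversion.}
Fix $w\in\R^p$ and let $t$ be the vector of its last $p_2$ coordinates. Put
\[
y_n(x)=\begin{pmatrix} g(x)\\ I(h(x)>\phi_h+t/\sqrt n)\end{pmatrix},\qquad
Z_n=\frac1{\sqrt n}\sum_{j=1}^n\big[y_n(X_j)-E_\pi y_n\big].
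\]
We have $\hat\xi_i\le v$ if and only if at most $n(1-q_i)$ of the values $h_i(X_j)$ exceed $v$, whether or not there are ties. Taking $v=\xi_i+t_i/\sqrt n$ gives the equality of events
\begin{equation}\label{eq:inv}
\{\sqrt n\,(\hat\nu_n-\nu)\le w\}=\{Z_n\le w_n\},
\end{equation}
where $w_n$ is obtained from $w$ by replacing each $t_i$ with $\sqrt n\,[F_i(\xi_i+t_i/\sqrt n)-q_i]$. Continuity at $\xi_i$ gives $F_i(\xi_i)=q_i$, so $w_n\to\Lambda w$. It is thus enough to prove that
\begin{equation}\label{eq:Z}
Z_n\dto Z\sim N(0,\Sigma).
\end{equation}
Indeed, Slutsky's theorem then shows that the probability of \eqref{eq:inv} tends to $P(\Lambda^{-1}Z\le w)$ at every continuity point $w$ of this distribution function.

\smallskip
\noindent\emph{Step 2: Covariances.}
Fix $c\in\R^p$ and let $u_n=c'(y_n-E_\pi y_n)$. The $i$th indicators in $y_n$ and $y$ differ on a set of probability $|F_i(\xi_i+t_i/\sqrt n)-q_i|\to0$, so $y_n\to y$ in $L^r(\pi)$. Hence $M=\sup_n\|u_n\|_r$ is finite and, for each $k\in\mathbb Z$,
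\[
\gamma_n(k):=\Cov\big(u_n(X_1),u_n(X_{1+|k|})\big)\to\gamma(k):=\Cov(c'Y_1,c'Y_{1+|k|}).
\]
Moreover $\sum_k\gamma(k)=c'\Sigma c$, and $D:=\sum_k\sup_n|\gamma_n(k)|$ is finite by \eqref{eq:cov2}.

\smallskip
\noindent\emph{Step 3: Blocks.}
For large $n$ set
\[
m=\lceil n^{1/(\kappa+1)}\rceil,\qquad b=\lceil m\log n\rceil,\qquad a=\lfloor n/(b+m)\rfloor,
\]
so that $b\to\infty$ and $ab/n\to1$. In $\{1,\dots,n\}$ choose $a$ blocks of $b$ consecutive indices, with $m$ indices between successive blocks. Let $B_l$ be the sum of $u_n(X_j)/\sqrt n$ over the $l$th block. The $B_l$ are centered and identically distributed. The remaining $n-ab$ indices are negligible, because
\[
E\Big(c'Z_n-\sum_{l=1}^aB_l\Big)^2\le D\,\frac{n-ab}{n}\to0 .
\]
Splitting off the last block $a-1$ times with \eqref{eq:cov1}, and using $a\le n/b\le m^{\kappa+1}/b$, we get for every real $s$
\begin{equation}\label{eq:indep}
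\Big|Ee^{\mathrm is\sum_lB_l}-\big(Ee^{\mathrm isB_1}\big)^a\Big|\le16\,a\,\alpha(m)=O(m/b)\to0 .
\end{equation}
So we may replace $c'Z_n$ by a sum of $a$ independent copies of $B_1$. By Step~2 and dominated convergence, the variance of that sum is
\[
a\,EB_1^2=\frac{ab}{n}\sum_{|k|<b}\Big(1-\frac{|k|}{b}\Big)\gamma_n(k)\to c'\Sigma c .
\]
The triangle inequality gives $\|B_1\|_r\le Mb/\sqrt n$, and so
\begin{equation}\label{eq:lyap}
a\,E|B_1|^r\le M^r\,\frac{b^{\,r-1}}{n^{(r-2)/2}}\to0,
\end{equation}
since $(r-1)/(\kappa+1)<(r-2)/2$ is just the hypothesis $\kappa>r/(r-2)$. Lyapunov's theorem, or Chebyshev's inequality if $c'\Sigma c=0$, yields $c'Z_n\dto N(0,c'\Sigma c)$. As $c$ was arbitrary, \eqref{eq:Z} follows.
\end{proof}

\begin{remark}\label{rem:compare}
\citet{rfvj} assume in addition that each $F_i$ is twice differentiable, with second derivative bounded near $\xi_i$, and that $\Sigma$ is positive definite. Their moment and mixing condition is that either
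\begin{enumerate}[(a)]
\item $h$ is bounded and $\alpha(n)=O(n^{-5/2-\epsilon})$ for some $\epsilon>0$, or
\item $E_\pi\|g\|^{2+\delta}<\infty$ and $\alpha(n)=O(n^{-\kappa})$, where $\delta>0$ and $\kappa>\max\{3,(2+\delta)/\delta\}$.
\end{enumerate}
Case (b) follows from Theorem~\ref{thm:main} with $r=2+\delta$, and $\kappa>3$ is not needed. In case (a) their proof deduces a CLT for $\bar g_n$ from $\sum_n\alpha(n)<\infty$, a deduction that is valid when $g$ is bounded. With $g$ bounded, or merely $E_\pi\|g\|^{10/3}<\infty$, case (a) follows from Theorem~\ref{thm:main} with $r=10/3$. With a bound on $h$ alone it is false; see Section~\ref{sec:a}.
\end{remark}

\begin{remark}
Other block lengths give the theorem under the summability conditions of \citet{ibr} and \citet{sw}. Suppose $g\in L^r(\pi)$ and $\sum_k\alpha(k)^{1-2/r}<\infty$, where $2<r\le\infty$. Put $\tau=(1-2/r)^{-1}$ and $\ell=n^{1/(\tau+1)}$. Since $\alpha$ is nonincreasing, $\alpha(k)=o(k^{-\tau})$. We can therefore let $\varepsilon=\varepsilon_n\to0$ so slowly that $\varepsilon^2\ell\to\infty$ and $\varepsilon^{-1}\ell^\tau\alpha(\lceil\varepsilon^2\ell\rceil)\to0$. Take $m=\lceil\varepsilon^2\ell\rceil$ and $b=\lceil\varepsilon\ell\rceil$. Then $ab/n\to1$ and $a\,\alpha(m)\to0$, and for finite $r$ the bound in \eqref{eq:lyap} is $M^r(b/\ell)^{r-1}\to0$. For $r=\infty$, use \eqref{eq:cov1} and convergence in $L^2$ in Step~2, and replace \eqref{eq:lyap} by $aE|B_1|^3\le(Mb/\sqrt n)\,aEB_1^2\to0$.
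\end{remark}

Markov chain Monte Carlo runs seldom start in stationarity. Because \eqref{eq:inv} holds for every sample path, this causes no difficulty.

\begin{corollary}
Let $\{X_j\}$ be a Markov chain with kernel $K$ and invariant distribution $\pi$ such that
\[
\|K^n(x,\cdot)-\pi\|_{TV}\le W(x)\,n^{-\kappa}\qquad\text{for all $x$ and $n$},
\]
where $W$ is finite and $E_\pi W<\infty$. If $F_i$, $g$, and $\kappa$ are as in Theorem~\ref{thm:main}, then \eqref{eq:clt} holds whatever the distribution $\lambda$ of $X_1$, with $\Sigma$ computed under stationarity.
\end{corollary}

\begin{proof}
By the Markov property the stationary chain has $\alpha(n)\le n^{-\kappa}E_\pi W$, so it satisfies \eqref{eq:Z}. For fixed $k$, the first $k$ summands of $Z_n$ tend to zero along every path. The laws of $(X_{k+1},X_{k+2},\dots)$ under $\lambda$ and $\pi$ are at total variation distance $\|\lambda K^k-\pi\|_{TV}$, which tends to zero by bounded convergence. Letting $n\to\infty$ and then $k\to\infty$ in the characteristic function of $Z_n$ gives \eqref{eq:Z} under $\lambda$, and Step~1 applies.
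\end{proof}

\section{The boundedness condition}\label{sec:a}

We now take condition (a) of Remark~\ref{rem:compare} literally. All that is then required of $g$ is that it have second moments and that \eqref{eq:Sigma} converge to a positive definite matrix. Nothing in this section is used in Section~\ref{sec:joint}.

\begin{example}
\citet{her} constructed a strictly stationary orthonormal sequence $\{V_j\}$ with $\alpha(n)\le2^{-n}$ for which $n^{-1/2}\sum_{j\le n}V_j$ does not converge in distribution to $N(0,1)$. Its mean is zero, since its $n$th sample mean has second moment $1/n$. Let $\{T_j\}$ be IID Beta$(3,3)$ variables independent of $\{V_j\}$, and set $X_j=(V_j,T_j)\in\R\times[0,1]$. Conditioning on $\{T_j\}$, whose past and future are independent, shows that $\{X_j\}$ also has $\alpha(n)\le2^{-n}$.

Take $g(X_j)=V_j$, $h(X_j)=T_j$, and $q_1=1/2$. Then $h$ is bounded, $T_1$ has a density that is continuously differentiable on $\R$ and positive at the median, and $\Sigma=\operatorname{diag}(1,1/4)$. Every printed hypothesis of case (a) holds, yet the first coordinate of \eqref{eq:clt} fails.
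\end{example}

Failure of the CLT for the means is the only possible obstruction. To show this we use the following result of \citet{den} and \citet{my}. Let $S_n$ be the partial sums of a centered, square integrable, strictly stationary, strongly mixing sequence, with $s_n^2=ES_n^2\to\infty$. If $\{S_n^2/s_n^2\}$ is uniformly integrable, then $S_n/s_n\dto N(0,1)$.

\begin{theorem}\label{thm:iff}
Let the $F_i$ be as in Theorem~\ref{thm:main}, and let $\alpha(n)=O(n^{-\kappa})$ for some $\kappa>1$. Suppose that $E_\pi\|g\|^2<\infty$ and that \eqref{eq:Sigma} converges to a positive definite matrix with upper left $p_1\times p_1$ block $\Sigma_g$. Then \eqref{eq:clt} holds if and only if $\sqrt n\,(\bar g_n-\theta_g)\dto N(0,\Sigma_g)$.
\end{theorem}

\begin{proof}
Necessity is immediate. For sufficiency, choose $r>2$ with $\kappa>r/(r-2)$, and let $Z_n^0$ denote $Z_n$ with $t=0$. Its covariance matrix is a Ces\`aro mean of the partial sums of \eqref{eq:Sigma}, and so tends to $\Sigma$. Its $i$th coordinate converges in distribution to $N(0,\Sigma_{ii})$, by assumption when $i\le p_1$ and by \eqref{eq:Z} with $g$ omitted when $i>p_1$. Since second moments converge as well, the squared coordinates are uniformly integrable. The same is then true of $(c'Z_n^0)^2$ for every $c\ne0$, and the quoted result gives $Z_n^0\dto N(0,\Sigma)$.

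For general $t$, the function $y_n-y$ does not involve $g$ and tends to zero in $L^r(\pi)$. Summing \eqref{eq:cov2} over lags shows that each coordinate of the centered vector $Z_n-Z_n^0$ has variance $O(\|y_n-y\|_r^2)\to0$. Thus \eqref{eq:Z} holds, and Step~1 of the proof of Theorem~\ref{thm:main} gives \eqref{eq:clt}.
\end{proof}

For IID sampling with $E_\pi\|g\|^2<\infty$, the classical CLT replaces the first paragraph of this proof, and positive definiteness is not needed. This recovers Theorem~2 of \citet{rfvj}; the case of one mean and one quantile is in \citet{fer}.

\section{Final Remarks}\label{sec:final}

Once the distribution function of the estimator is written as in \eqref{eq:inv}, a quantile is no harder to handle than a mean. The single inequality $\kappa>r/(r-2)$ both sums the covariances and leaves room for blocks that satisfy \eqref{eq:indep} and \eqref{eq:lyap} together. The argument gives no almost sure remainder bound of the kind supplied by a strong Bahadur representation, and it does not address estimation of $\Lambda$ or $\Sigma$. Neither is needed for the joint limit distribution.

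\singlespacing
\end{document}
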